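\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{repone}{Theorem \ref{thm:strong}}
\newtheorem*{reptwo}{Theorem \ref{thm:rate}}

\title{A Short Proof that Time-Averaged Occupation Kernels Converge
to Kernel Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem behind the CLOCK clustering method of
Wells, Lahouel, Rielly and Jedynak: for a continuous kernel on a compact
manifold, the time-averaged occupation kernel of a trajectory in the basin of a
Sinai--Ruelle--Bowen (SRB) measure converges in norm to the kernel mean
embedding of that measure. The tail supremum of the errors is itself a
continuous observable, and we apply the definition of the basin to it. Beyond
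the basic properties of a reproducing kernel, the proof needs only the bounded
convergence theorem. It uses no eigenfunction expansion, product measure or
uniform approximation, and compactness serves only to bound the kernel. We also
shorten the proof of the accompanying $\mathcal O_{\mathbb P}(T^{-1/2})$ rate.
\end{abstract}

\section{Introduction}

Occupation kernels represent trajectories as vectors in a reproducing kernel
Hilbert space (RKHS). The CLOCK method \cite{clock} clusters time series by the
distances between these vectors. It is justified by
\cite[Theorem A.1]{clock}, which says that time-averaged occupation kernels
converge in norm to the kernel mean embedding (KME) of an SRB measure. Weak
convergence in the RKHS is immediate from the definitions, so the work lies in
passing to the norm.

The theorem is an instance of the known fact that weak convergence of
probability measures implies convergence in maximum mean discrepancy (MMD).
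This fact is traced in \cite{sbsm} to Guilbart \cite{guilbart}; see
\cite{massiani} for a version aimed at data from dynamical systems. The usual
proofs are of three kinds. \emph{Spectral} proofs expand the kernel. The proof
in \cite{clock} is of this kind, and combines Mercer's theorem with the
Moore--Osgood theorem. \emph{Product-measure} proofs write the squared MMD in
terms of double integrals and invoke weak convergence of product measures
\cite[Theorem 2.3.3]{bcr}. The shortest earlier proof that we know, by
Simon-Gabriel et al.\ \cite[Section 2]{sbsm}, does this. \emph{Compactness}
proofs use that weak convergence is uniform over bounded equicontinuous classes
\cite{rao}, such as the unit ball of the RKHS; compare
\cite[Proposition 68]{ss}.

In this note we bound the errors by one continuous function and average that
function along the trajectory. Our contribution is (1) a one-paragraph proof of
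\cite[Theorem A.1]{clock} that needs none of the results above, and (2) a
shorter proof of the rate in \cite[Theorem A.2]{clock}. Both theorems are
proved at full strength.

Two ideas are borrowed. The difference of two embeddings, viewed as a test
function, is the \emph{witness function} of Gretton et al.\ \cite{gretton}.
Passing to a tail supremum or infimum is the classical step in the proof of
Fatou's lemma. The closest use of that step is by Feinberg, Kasyanov and
Zadoianchuk \cite{fkz}, in their proof of a Fatou lemma for weakly converging
measures; see also \cite{serfozo}, and \cite{fkl} for equicontinuous integrands.
They must regularize the envelope and then use the portmanteau inequality for
semicontinuous functions. Our observation is that the envelope of the witness
functions is already continuous, so the definition of weak convergence applies
to it directly.

\section{Method}

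\subsection{Problem setup}

Let $M$ be a compact manifold and let $y\colon[0,\infty)\to M$ solve an ordinary
differential equation (ODE) on $M$. For $T>0$, the \emph{occupation measure}
$\mu_T$ is the image under $y$ of the uniform distribution on $[0,T]$. Let $\mu$
be an SRB measure with basin $B(\mu)$. We use only that $\mu$ is a Borel
probability measure and that, by definition, $y(0)\in B(\mu)$ means
\begin{equation}\label{eq:basin}
  \int\phi\,d\mu_T=\frac1T\int_0^T\phi(y(t))\,dt
  \;\xrightarrow[T\to\infty]{}\;\int\phi\,d\mu
  \qquad\text{for all continuous }\phi\colon M\to\mathbb R.
\end{equation}
As in \cite{clock}, the ODE \emph{satisfies the Palis conjecture} \cite{palis}
if the basins of finitely many SRB measures cover $M$ up to a Lebesgue-null set.

\subsection{Background}\label{sec:background}

Let $K$ be a continuous positive-definite kernel on $M$ with RKHS $H$. Put
$K_x:=K(\cdot,x)$ and $R:=\sup_x\|K_x\|_H=\sup_x\sqrt{K(x,x)}<\infty$. The
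reproducing property $\phi(x)=\langle\phi,K_x\rangle_H$ and the Cauchy--Schwarz
inequality give, for $\phi\in H$,
\begin{equation}\label{eq:cs}
  |\phi(x)|\le R\|\phi\|_H,\qquad
  |\phi(x)-\phi(z)|\le\|\phi\|_H\,\|K_x-K_z\|_H .
\end{equation}
Here $\|K_x-K_z\|_H^2=K(x,x)-2K(x,z)+K(z,z)$ tends to $0$ as $z\to x$.
Integration against a Borel probability measure $\nu$ is therefore a linear
functional on $H$ of norm at most $R$. The KME $\hat\nu$ is its Riesz
representer:
\begin{equation}\label{eq:kme}
  \langle\phi,\hat\nu\rangle_H=\int\phi\,d\nu\quad(\phi\in H),
  \qquad \|\hat\nu\|_H\le R .
\end{equation}
Taking $\phi=K_x$ recovers the formula $\hat\nu(x)=\int K_x\,d\nu$. In
particular, $\hat\mu_T=\frac1T\int_0^TK(\cdot,y(t))\,dt$ is the time-averaged
occupation kernel of $y$.

\subsection{Convergence of occupation kernels}

The main theorem of \cite{clock} is the following. Appendix~\ref{app:theory}
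contains the complete proof.

\begin{repone}
Let $K$ be a continuous positive-definite kernel on a compact manifold $M$. If
the trajectory $y$ starts in the basin of an SRB measure $\mu$, then
\[
  \lim_{T\to\infty}\left\|\frac1T\int_0^TK(\cdot,y(t))\,dt
  -\int_MK(\cdot,p)\,d\mu(p)\right\|_H=0 .
\]
For an ODE satisfying the Palis conjecture, this applies to Lebesgue-almost
every initial condition.
\end{repone}

\noindent\textbf{Proof sketch:} The error $e_T=\hat\mu_T-\hat\mu$ is a function
on $M$, and $\|e_T\|_H^2=\int e_T\,d\mu_T-\int e_T\,d\mu$. We cannot apply
\eqref{eq:basin} yet, because the integrand changes with $T$. So we bound it by
$\sup_{T\ge S}|e_T|$, which is continuous, does not depend on $T$, and tends to
zero pointwise as $S\to\infty$.

\subsection{Rate of convergence}

The second theorem of \cite{clock} carries a rate from the invariant measure
over to other initial distributions. Its precise statement and its proof are
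also in Appendix~\ref{app:theory}.

\begin{reptwo}[informal]
Suppose that $x\mapsto K_x$ is H\"older, and that the mean-square error is
$\mathcal O(T^{-1})$ when the initial condition has law $\mu$. If the orbit of
$X$ approaches exponentially fast the orbit of a random point whose law is
absolutely continuous with respect to $\mu$, then the error along the orbit of
$X$ is $\mathcal O_{\mathbb P}(T^{-1/2})$.
\end{reptwo}

\subsection{Application to general sequences of measures}

The proof of Theorem~\ref{thm:strong} uses only
\eqref{eq:basin}--\eqref{eq:kme}, and it applies \eqref{eq:basin} only to
bounded functions. It therefore works unchanged for a bounded continuous kernel
on any topological space: if Borel probability measures satisfy
$\int\phi\,d\mu_n\to\int\phi\,d\mu$ for all bounded continuous $\phi$, then
$\|\hat\mu_n-\hat\mu\|_H\to0$. No metric, separability, tightness or regularity
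is needed. This covers discrete-time orbits and irregular samples with
normalized trapezoid weights, whenever their empirical measures converge weakly.

\section{Discussion}

Table~\ref{tab:routes} lists what each proof requires on a compact manifold,
beyond Section~\ref{sec:background}. The product-measure proof is brief because
the theorem it cites contains the difficulty. That theorem gives
$\iint K\,d\mu_T\,d\mu_T\to\iint K\,d\mu\,d\mu$, which is exactly the key lemma
\cite[Lemma A.1]{clock}. To prove it, one approximates $K$ uniformly by finite
sums of products and controls the remainder. The other two routes also rest on a
finite approximation, of the kernel or of the unit ball of $H$. Our proof has no
such step.

\begin{table}[ht]
\centering\small
\caption{Ingredients of complete proofs of Theorem~\ref{thm:strong}.}
\label{tab:routes}
\begin{tabular}{lll}
\toprule
Proof & Theorems used & Uniform approximation\\
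\midrule
Spectral & Mercer, Moore--Osgood, & of $K$ by eigenfunction sums\\
 & dominated convergence & \\
Product-measure & Stone--Weierstrass, Fubini & of $K$ by sums of products\\
Compactness & Arzel\`a--Ascoli & of the unit ball by a finite set\\
This note & bounded convergence & none\\
\bottomrule
\end{tabular}
\end{table}

For the rate, the proof in \cite{clock} takes a Radon--Nikodym density,
truncates it, applies Chebyshev's inequality and combines three exceptional
events. We keep its first step, the comparison of the two orbits. We replace the
rest by a standard summability argument of Borel--Cantelli type, which uses
absolute continuity only through its definition by null sets.

\subsection{Limitations}

The two theorems are not new, and we claim only the simpler proofs. The proof of
Theorem~\ref{thm:strong} handles sequences and real parameters, whereas the
product-measure proof in \cite{sbsm} also handles nets of Radon measures. Our
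proof of Theorem~\ref{thm:rate} shows that the constant $D_\varepsilon$ exists,
which is what the theorem asserts. The proof in \cite{clock} also yields a
formula for it.

\subsection{Conclusion}

Norm convergence of occupation kernels follows from two uses of the definition
of a basin. The first, with the functions $K_x$, shows that the errors vanish
pointwise. The second, with the envelope of the errors, shows that they vanish
in norm.

\subsection*{AI Use Statement}

This note, including its proofs, was written by an AI model. It is independent
of the authors of \cite{clock}.

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Theoretical results}\label{app:theory}

\begin{theorem}\label{thm:strong}
Let $K$ be a continuous positive-definite kernel on a compact manifold $M$, and
let $y(0)\in B(\mu)$. Then $\|\hat\mu_T-\hat\mu\|_H\to0$ as $T\to\infty$.
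\end{theorem}

\begin{proof}
Put $e_T:=\hat\mu_T-\hat\mu$ and, for $S=1,2,\dots$,
\[
  g_S(x):=\sup_{T\ge S}|e_T(x)| .
\]
Since $\|e_T\|_H\le2R$, taking suprema in \eqref{eq:cs} gives $g_S\le2R^2$ and
$|g_S(x)-g_S(z)|\le2R\|K_x-K_z\|_H$, so $g_S$ is continuous. By
\eqref{eq:basin} with $\phi=K_x$, we have $e_T(x)\to0$ for each $x$; that is,
$g_S\to0$ pointwise. For $T\ge S$, \eqref{eq:kme} with $\phi=e_T$ and then
\eqref{eq:basin} with $\phi=g_S$ give
\[
  \|e_T\|_H^2=\int e_T\,d\mu_T-\int e_T\,d\mu
  \;\le\;\int g_S\,d\mu_T+\int g_S\,d\mu
  \;\xrightarrow[T\to\infty]{}\;2\int g_S\,d\mu .
\]
The last integral tends to $0$ as $S\to\infty$, by bounded convergence. Hence
$\limsup_{T\to\infty}\|e_T\|_H^2=0$.
\end{proof}

If the ODE satisfies the Palis conjecture, then Lebesgue-almost every initial
condition lies in some basin. This gives the almost-sure form of the theorem.

\paragraph{Setting.}
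For the rate, let $\Phi_t$ be the flow of a $C^1$ vector field on $\mathbb R^d$.
Take a compact forward-invariant set $M\subset\mathbb R^d$, an invariant Borel
probability measure $\mu$ on $M$, and a continuous positive-definite kernel $K$
on $M$. Write $L_T(x):=\frac1T\int_0^TK_{\Phi_t(x)}\,dt$. The integrand is
jointly continuous, so $L_T\colon M\to H$ is continuous. Let $X$ and $Y$ be
$M$-valued random variables on one probability space.

\paragraph{Hypotheses.}
These are the hypotheses of \cite{clock}, with the same labels.
\begin{itemize}
\item[(K)] $\|K_x-K_z\|_H\le L_K|x-z|^\kappa$ on $M$, for some $L_K>0$ and
  $\kappa\in(0,1]$.
\item[(L)] $\int\|L_T(x)-\hat\mu\|_H^2\,d\mu(x)\le c/T$ for all $T\ge T_0$, for
  some $c\ge0$ and $T_0>0$.
\item[(A1)] Almost surely, $|\Phi_t(X)-\Phi_t(Y)|\le Ce^{-\lambda t}$ for all
  $t\ge0$, where $\lambda>0$ is a constant and $C$ is an almost surely finite
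  random variable.
\item[(A2)] $\mathbb P(Y\in N)=0$ for every Borel set $N$ with $\mu(N)=0$.
\end{itemize}

\begin{theorem}\label{thm:rate}
Under \textup{(K)}, \textup{(L)}, \textup{(A1)} and \textup{(A2)}, for each
$\varepsilon>0$ there is a finite $D_\varepsilon$ with
\[
  \mathbb P\big(\|L_T(X)-\hat\mu\|_H>D_\varepsilon T^{-1/2}\big)\le\varepsilon
  \qquad\text{for all }T\ge\max(1,T_0).
\]
\end{theorem}

\begin{proof}
Put $u_T(x):=\sqrt T\,\|L_T(x)-\hat\mu\|_H$. By (K) and (A1), almost surely, for
all $T\ge1$,
\begin{equation}\label{eq:orbits}
  u_T(X)-u_T(Y)\le\int_0^\infty\|K_{\Phi_t(X)}-K_{\Phi_t(Y)}\|_H\,dt
  \le\frac{L_KC^\kappa}{\kappa\lambda}<\infty .
\end{equation}
If the claim fails for some $\varepsilon$, then for each integer $n\ge1$ there
is $T_n\ge\max(1,T_0)$ with $\mathbb P(u_{T_n}(X)>n)>\varepsilon$. By (L) and
monotone convergence,
\[
  \int\sum_{n\ge1}\Big(\frac{u_{T_n}}{n}\Big)^2d\mu
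  \le\sum_{n\ge1}\frac{c}{n^2}<\infty ,
\]
so $u_{T_n}/n\to0$ outside a $\mu$-null Borel set. By (A2), $Y$ avoids this set
almost surely. Then \eqref{eq:orbits} gives $u_{T_n}(X)/n\to0$ almost surely,
and hence in probability. This contradicts the choice of the $T_n$.
\end{proof}

\end{document}
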